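# Learning Graphical Models in an Unknown Basis by Least-Squares Non-Gaussian Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Non-Gaussian component analysis* (NGCA) separates dependent non-Gaussian signals from Gaussian noise, but it returns only the subspace they span. The signals and their joint law can be learned efficiently if they are independent, by *independent component analysis*, or if they are observed without mixing, by *structure learning* for graphical models. This paper removes both restrictions. The signals interact through unknown smooth potentials on an unknown graph of bounded degree, and they are observed through an unknown invertible linear map. Their number may be as large as the dimension. Under a tail condition and a non-Gaussianity condition at each vertex, we learn the distribution in total variation in polynomial time. If the edges are also non-degenerate, we recover the graph exactly, and the signals up to the symmetries of the model. No correlation decay, isoperimetric inequality, or bound on the condition number of the mixing matrix is assumed.

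## 1 Introduction

High-dimensional measurements are often linear mixtures of variables that interact in a simple way. *Non-Gaussian component analysis* (NGCA) [1] models such data by an arbitrary function of $m$ linear features multiplied by a Gaussian density.

*Least-squares NGCA* (LSNGCA) [2] estimates the span of these features from the log-density gradient. Shiino, Sasaki, Niu and Sugiyama [3] observed that one more derivative eliminates the unknown Gaussian factor, which led to *whitening-free LSNGCA* (WF-LSNGCA). However, their guarantee is convergence to the best fit in a fixed basis, and the approximation error is left open. Polynomial-time guarantees were later obtained under moment-gap conditions [4, 5]. These too concern only a subspace, and say nothing about the structure inside it.

That structure can be learned in two special cases. If the components are independent, *independent component analysis* (ICA) recovers them in polynomial time [6, 7]. If there is no mixing, sparse *Markov random fields* (MRFs) can be learned without correlation decay [8, 9, 10].

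The common generalization is an MRF seen in an unknown basis. It underlies *topographic ICA* [11] and *tree-dependent component analysis* (TCA) [12], which rely on local optimization of non-convex objectives. Identifiability of a latent Markov network has been proved when several distributions are available [13], and sparsifying rotations have been studied when derivatives can be queried [14]. To our knowledge, no polynomial-time algorithm from samples was known for nonparametric potentials, even on a chain.

**Table 1.** Methods for learning component models.

| | ICA [6, 7] | MRF [8–10] | TCA [12] | WF-LSNGCA [3] | NGCA [4, 5] | Proposed |
|---|---|---|---|---|---|---|
| Unknown mixing | **Yes** | No | **Yes** | **Yes** | **Yes** | **Yes** |
| Dependent components | No | **Yes** | Trees | **Yes** | **Yes** | **Yes** |
| Finds the graph | – | **Yes** | **Yes** | No | No | **Yes** |
| Polynomial guarantee | **Yes** | **Yes** | No | No | **Yes** | **Yes** |

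We give such an algorithm, called *graphical LSNGCA* (Table 1). It alternates between fitting the log-density gradient and searching the derivatives of the fit for candidate components. The search is a tree with bounded branching, and it works even when the components are not identifiable. Each round halves the total error, down to any prescribed inverse-polynomial level.

Several ideas are borrowed. Differentiating a least-squares fit to remove the Gaussian factor comes from [3]. The log-density Hessian is used for structure learning in [15], and rank-one matrices are sought in spans of Hessians in [16]. Refitting with previously estimated directions is the principle of structural adaptation [17]. Our search is initialized by the clipped random contractions of [18, 19].

## 2 Non-Gaussian Component Analysis with a Graph

This section states the problem and recalls the least-squares approach.

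### 2.1 Problem Formulation

We observe i.i.d. copies of $x=\mu+As\in\mathbb R^d$, where $d\ge2$, $A$ is invertible, and $s$ has density proportional to
$$\exp\Big(-\tfrac12 s^\top\Lambda s+b^\top s+F(s_1,\dots,s_m)\Big),\qquad m\le d. \tag{1}$$
For $\Lambda\succ0$ this is the usual NGCA model. Let $a_k$ be the columns of $A$ and $w_k^\top$ the rows of $A^{-1}$. The *non-Gaussian index space* is $E=\operatorname{span}(w_1,\dots,w_m)$.

Let $\mathcal G$ be a graph on $\{1,\dots,m\}$, and let $N_k$ consist of $k$ and its neighbors. Writing $\partial_k=\partial/\partial s_k$, we suppose that $\partial_kF$ depends only on $s_{N_k}$. If $\Lambda$ is diagonal, this says that the signals form an MRF on $\mathcal G$. A dense symmetric $\Lambda$ is also allowed. A matrix $X$ is *supported on $\mathcal G$* if $X_{kl}=0$ unless $k\le m$ and $l\in N_k$.

Below, $\|\cdot\|$ is the Euclidean or Frobenius norm. We assume the following for an integer $K\ge2$.

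- **(A1) Sparsity and smoothness.** $|N_k|\le K$, $\|\Lambda\|_{\rm op}\le K$, and $F\in C^{10}$ has all partial derivatives of orders $2,\dots,10$ bounded by $K$.
- **(A2) Tails.** $\mathbb E\exp(|v^\top s|/K)\le2$ for every unit vector $v$.
- **(A3) Non-Gaussianity.** For every $k\le m$ and every $m\times m$ matrix $X$,
$$\mathbb E\big[(\partial_k\langle X,\nabla^2F\rangle)^2\big]\ge X_{kk}^2/K^2 .$$

Condition (A3) says that $\partial_k^3F$ is not close to a linear combination of the other derivatives $\partial_k\partial_i\partial_jF$. For independent signals it reduces to $\mathbb E(\partial_k^3F)^2\ge K^{-2}$. It does not require the edges to be strong.

The algorithm is given $K$. It does not know $\mu,A,\Lambda,b,m,F$ or $\mathcal G$. Lengths and angles of estimated components are measured in the inner product $u^\top\Sigma v$, where $\Sigma=\operatorname{Cov}(x)$.

### 2.2 Least-Squares Estimation of Log-Density Derivatives

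Let $p$ be the density of $x$, and put $\ell=\ln p$ and $\rho=\nabla\ell$. For a vector field $g$, integration by parts gives
$$J(g):=\mathbb E[\|g\|^2+2\operatorname{div}g]=\mathbb E\|g-\rho\|^2-\mathbb E\|\rho\|^2 .$$
Thus $\rho$ can be fitted by minimizing the sample version $\widehat J$ over a linear model [20, 21]. WF-LSNGCA differentiates this fit to estimate $\nabla\ell(x)-\nabla^2\ell(x)x$, in which a centered Gaussian factor cancels.

The difficulty is the choice of the linear model. Polynomials of constant degree leave a constant error at each vertex, while a growing degree costs superpolynomial time.

## 3 Graphical LSNGCA

This section describes the method and proves its guarantees. The symbols $C,c$ denote positive constants that depend only on $K$ and may change from line to line. We write $\|g\|_{L^2}^2=\mathbb E\|g(x)\|^2$ and $\|g\|_{H^2}^2=\sum_{i=0}^2\|\nabla^ig\|_{L^2}^2$.

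> **Algorithm 1: Graphical LSNGCA.** Input: samples and a resolution $\tau$.
>
> 1. Standardize the data by the mean and covariance of a first batch. Set $\mathcal L=\{0\}$.
> 2. Repeat $\lceil2\log_2(1/\tau)\rceil+1$ times:
>    - (a) Fit $\widehat\rho$ using basis functions built from the list $\mathcal L$.
>    - (b) Compute the tensor $\widehat T$ from the second derivatives of $\widehat\rho$.
>    - (c) Replace $\mathcal L$ by the output of the tree search on $\widehat T$.

The standardization only has to be accurate within constant factors.

### 3.1 Derivation

Three derivatives remove the Gaussian factor from (1):
$$\nabla^3\ell=\sum_{i,j,k}\partial_i\partial_j\partial_kF\;w_i\otimes w_j\otimes w_k .$$
Multiply this tensor by a test function, take the expectation, and contract one index with a vector. The resulting matrix lies in
$$\mathcal S=\Big\{\sum_{i,j}X_{ij}w_iw_j^\top:\ X\text{ symmetric and supported on }\mathcal G\Big\}.$$
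By (A3), a suitable choice yields $w_kw_k^\top$. This does not single out $w_k$, since $uu^\top\in\mathcal S$ whenever $u$ is a combination of the components in a clique. However, sparsity gives
$$Xa_k\in E_k:=\operatorname{span}\{w_l:l\in N_k\}\qquad\text{for all }X\in\mathcal S. \tag{2}$$
Hence, near $w_k$, the equation $uu^\top\in\mathcal S$ has only boundedly many free directions. We search these directions exhaustively and determine the others by linear algebra.

### 3.2 Estimation and Search

The constants $D,\theta_0,\delta_0,c_1,c_2$ and the regularization parameter $\lambda=(\tau/d)^C$ are fixed in the proof. Every empirical average uses fresh samples.

**Basis functions.** Let $\beta$ be the tensor product of $K$ centered cubic B-splines. The vector $\psi(x)$ lists the functions
$$\pi(x)\quad\text{and}\quad\pi(x)\,\beta(Ux/\tau-\nu).$$
Here $\pi$ is a monomial of degree at most $D$, $U$ is a $K\times d$ matrix with rows in $\mathcal L$, and $\nu\in\mathbb Z^K$ satisfies $\|\nu\|_\infty\le\tau^{-2}$.

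**Gradient.** Let $g_\gamma$ be the vector field whose coordinates are combinations of $\psi$ with coefficients $\gamma$. We set $\widehat\rho=g_{\widehat\gamma}$, where $\widehat\gamma$ minimizes $\widehat J(g_\gamma)+\lambda\|\gamma\|^2$.

**Tensor.** Let $S$ be the Gram matrix of $\psi$ in $H^2$, let $\widehat S$ be its sample version, and put $\varphi=(\widehat S+2\lambda I)^{-1/2}\psi$. Define
$$T=\mathbb E[\nabla^3\ell\otimes\varphi].$$
Its estimate $\widehat T$ is the sample average of $\nabla^2\widehat\rho\otimes\varphi$, symmetrized in the first three indices.

We write $T[v]$ for the contraction of one of those three indices with $v$. We write $T\xi$ for the symmetric $d\times d$ matrix obtained by contracting the last two indices with $\xi$. Viewing $\widehat T$ as a linear map in the latter sense, put $M_\theta=\theta^2(\widehat T\widehat T^\top+\theta^4I)^{-1/2}$. This operator acts on $d\times d$ matrices and satisfies
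$$\|M_\theta X\|^2=\min_\xi\big\{\|X-\widehat T\xi\|^2+\theta^4\|\xi\|^2\big\}\le\|X\|^2. \tag{3}$$

**Roots of the search.** Let $\Xi$ be a $d\times d$ standard Gaussian matrix and $Y=(I-M_{\theta_0}^2)\Xi$. Then $Y$ is symmetric. Let $P$ project onto the eigenvectors of $\mathbb E_\Xi Y^2$ with eigenvalue at most $\theta_0^{-6}$. Draw $\Xi$ and take a leading unit eigenvector $v$ of $PYP$. All integer multiples of $\delta_0v/2$ of length at most $C$ become roots. Repeat this $\lceil d^C/\tau\rceil$ times.

**Children.** For a node $u$ at depth $i\ge0$, put $\delta=2^{-i}\delta_0$ and $\theta=c_2\delta$. Let $Z_u$ be the span of the right singular vectors of
$$z\mapsto M_\theta(uz^\top+zu^\top)$$
with singular value at most $c_1$. If $\delta<\tau$ or $\dim Z_u>K+1$, the node is a leaf. Otherwise its children form a $\delta/4$-net, of size at most $C$, of the points of $u/2+Z_u$ within distance $2\delta$ of $u$.

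The new list consists of $0$ and all nodes. It has at most $(d/\tau)^C$ elements, each of length at most $C$, whatever the size of the previous list.

### 3.3 Theoretical Analysis

*Cost* means the number of samples plus the number of real arithmetic operations. Spectral decompositions and convex quadratic programs are counted as polynomial-time operations. Throughout, $0<\varepsilon<1/2$.

**Theorem 1.** *Assume (A1)–(A3). At cost $(d/\varepsilon)^C$, with probability at least $0.9$, Algorithm 1 yields:*

1. *a list that contains a vector within $\varepsilon$ of each of $w_1,\dots,w_m$;*
2. *the number $m$, and an $m$-dimensional subspace whose principal angles with $E$ are at most $\varepsilon$;*
3. *a vector field $\widehat\rho$ with $\mathbb E[(\widehat\rho-\rho)^\top\Sigma(\widehat\rho-\rho)]\le\varepsilon^2$.*

In general, an accurate log-density gradient does not determine the relative weights of distant modes. In this model it does.

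**Theorem 2.** *Assume also that $\mathbb E\exp((v^\top s)^2/K)\le2$ for all unit $v$. At cost $(d/\varepsilon)^C$, with probability at least $0.9$, one obtains an explicit nonnegative function whose normalization is within $\varepsilon$ of $p$ in total variation.*

Neither theorem assumes that the graph or the components are identifiable. To recover them, we add the following condition for a known $\alpha\in(0,1]$.

- **(A4) Non-degenerate edges.** $\operatorname{Var}\langle X,\nabla^2F\rangle\ge\alpha^2\|X\|^2$ for every symmetric $X$ supported on $\mathcal G$.

If $N_k\subseteq N_l$, replacing $s_k$ by $s_k+ts_l$ preserves the factorization over $\mathcal G$. This ambiguity also appears in [12, 13]. Accordingly, put $I_k=\operatorname{span}\{w_l:N_l\supseteq N_k\}$.

**Theorem 3.** *Assume (A1)–(A4). At cost $(d/(\varepsilon\alpha))^C$, with probability at least $0.9$, one obtains linearly independent vectors $\widehat w_1,\dots,\widehat w_m$ and a graph on them. After relabeling, the graph equals $\mathcal G$, and the angle between $\widehat w_k$ and $I_k$ is at most $\varepsilon$ for every $k$.*

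On a grid, or any triangle-free graph of minimum degree at least two, $I_k$ is the line through $w_k$. Every component is then recovered up to scale and order.

### 3.4 Proof of Theorem 1

We take $\tau=(\varepsilon/d)^{C_*}$, with $C_*$ chosen last.

**Step 1.** We begin with standardization and integration by parts.

By (A1), the log-density of $s$ has a Hessian of operator norm at most $K+K^2$. The Cramér–Rao inequality and (A2) give $cI\preceq\operatorname{Cov}(s)\preceq CI$. With $Cd^C$ samples and probability $0.99$, the sample covariance of $s$ obeys bounds of the same form, and its sample mean $\bar s$ has length at most $C$.

The standardized observation is $A'(s-\bar s)$, where $A'^\top A'$ is the inverse of that sample covariance. We translate $s$ and absorb the affine part of $F$ into $b$ and the normalization. We may thus assume
$$x=As,\qquad\|A\|_{\rm op},\|A^{-1}\|_{\rm op}\le C,\qquad F(0)=0,\quad\nabla F(0)=0,$$
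with $C$ in place of $K$ in the tail bounds. Euclidean lengths and $\Sigma$-lengths are now equivalent.

Sparsity gives, pointwise,
$$\|\nabla^2\ell\|_{\rm op}\le L,\qquad\|\nabla^3\ell[v]\|\le C\|v\|, \tag{4}$$
for a constant $L=L(K)$. Since $\mathbb E\rho=0$, we also have $\|\rho(0)\|\le C\sqrt d$. All moments of $p$ are finite, and all functions below have polynomial growth together with the derivatives used. This justifies integration by parts.

**Lemma 1.** *For a $C^2$ function $r$ and a $C^2$ matrix field $G$,*
$$|\mathbb E\langle G,\nabla^2r\rangle|\le C\|G\|_{H^2}\|r\|_{L^2}.$$

*Proof.* The adjoint of $\nabla_i=\partial/\partial x_i$ is $\nabla_i^*=-\nabla_i-\rho_i$, and
$$\nabla_j\nabla_i^*=\nabla_i^*\nabla_j-(\nabla^2\ell)_{ij}.$$
For a vector field $V$, put $\nabla^*V=\sum_i\nabla_i^*V_i$. The commutation rule gives the standard identity
$$\|\nabla^*V\|_{L^2}^2=\mathbb E\sum_{i,j}\nabla_iV_j\,\nabla_jV_i-\mathbb E[V^\top\nabla^2\ell\,V]\le\|\nabla V\|_{L^2}^2+L\|V\|_{L^2}^2. \tag{5}$$
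It extends from $C^2$ to $C^1$ fields by mollification.

Take $V_i=\sum_j\nabla_j^*G_{ij}$. Applying (5) to the rows of $G$ gives $\|V\|_{L^2}\le C\|G\|_{H^2}$. Moreover,
$$\nabla_lV_i=\sum_j\nabla_j^*\nabla_lG_{ij}-(G\nabla^2\ell)_{il},$$
so (4) and (5) give $\|\nabla V\|_{L^2}\le C\|G\|_{H^2}$. Finally, $\mathbb E\langle G,\nabla^2r\rangle=\mathbb E[r\,\nabla^*V]$, and (5) applies once more. ∎

**Step 2.** Next, we show that the basis functions compensate for inaccurate directions. Constants written $C_\kappa$ may depend on a parameter $\kappa\in(0,1)$. Until Step 5, constants written $C$ do not.

**Lemma 2.** *For every $\kappa$ there is a degree $D=D(K,\kappa)$ with the following property. Let $f:\mathbb R^K\to\mathbb R$ have $|f(0)|\le K$ and partial derivatives of orders $1,\dots,7$ bounded by $K$. Let $W,U$ be $K\times d$ matrices of norm at most $C$, with the rows of $U$ in $\mathcal L$. Then some $\gamma$ with $\|\gamma\|\le(d/\tau)^{C_\kappa}$ satisfies*
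$$\|\gamma^\top\psi-f(W\,\cdot)\|_{H^2}\le\kappa\|W-U\|^2+C_\kappa\tau .$$

*Proof.* For $0<h<1/2$, define
$$Q_hH(y)=\sum_{\|\nu\|_\infty\le h^{-2}}H(h\nu)\,\beta(y/h-\nu).$$
Suppose that $H$ and its derivatives up to order three are bounded by $(1+\|y\|)^2$. Then
$$\|\nabla^i(Q_hH-H)(y)\|\le Ch(1+\|y\|)^5,\qquad i=0,1,2. \tag{6}$$
Indeed, the derivatives of the untruncated spline series are local averages of difference quotients of $H$. Truncation matters only if $\|y\|\ge c/h$, and there the trivial bound $Ch^{-2}(1+\|y\|)^2$ suffices.

We use Bernstein's weighted approximation theorem [22]: for $c>0$, every compactly supported continuous function on $\mathbb R$ is a limit of polynomials in the norm $\sup_y|g(y)|e^{-c|y|}$. Apply it to the second derivative of each univariate spline, integrate twice, and take products. This replaces the finitely many splines in $Q_h$ by polynomials $\pi_\nu$, of degree at most some $D(K,h)\ge1$, such that $\mathcal JH=\sum_\nu H(h\nu)\pi_\nu$ satisfies
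$$\|\nabla^i(\mathcal JH-H)(y)\|\le Che^{c\|y\|_1},\qquad i=0,1,2. \tag{7}$$

Put $\eta=\|W-U\|$, $t=Ux$, and $y=(W-U)x/\eta$, with $y=0$ if $\eta=0$. By (A2) and Hölder's inequality, $c$ can be fixed so that $\mathbb Ee^{2c\|y\|_1}\le C$. Taylor's formula reads
$$f(t+\eta y)=f(t)+\eta\nabla f(t)^\top y+\eta^2R(t,y),\qquad R=\int_0^1(1-v)\,y^\top\nabla^2f(t+v\eta y)\,y\,dv.$$
The derivatives of $R$ of total order at most five are bounded by $C(1+\|y\|)^2$.

Replace $R$ by $\mathcal JR$, with $\mathcal J$ acting on $y$. This operator commutes with derivatives in $t$, and the maps $x\mapsto t$ and $x\mapsto y$ have bounded norms. By (7), the $H^2$ error is at most $Ch\eta^2$. We choose $h$ so that this is at most $\kappa\eta^2$.

The result is a polynomial in $y$. Its coefficients are functions of $t$ whose derivatives up to order three are bounded by $C_\kappa(1+\|t\|)$. Apply $Q_\tau$ to each coefficient. By (6), this adds an error of at most $C_\kappa\tau$. Expanding the powers of $y$ in monomials of $x$ gives $\gamma$ and its bound. ∎

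**Step 3.** We now bound the estimation errors in one round. For the current list, put
$$d_k=\operatorname{dist}(w_k,\mathcal L),\qquad\Delta=\sum_{k\le m}d_k^4,\qquad e_k=\kappa\sum_{l\in N_k}d_l^2+C_\kappa\tau .$$
Since $0\in\mathcal L$, we have $d_k\le C$, and so $e_k\le C$ for small $\tau$.

Let $W$ have rows $w_l$, $l\in N_k$, padded with zeros, and let $U$ contain the nearest list elements. Lemma 2 then approximates each of $\partial_kF$ and $\partial_k\partial_i\partial_jF$ within $e_k$ in $H^2$. Since $\rho$ is an affine function plus $\sum_kw_k\partial_kF$, some $\gamma$ of norm at most $(d/\tau)^{C_\kappa}$ satisfies
$$\|g_\gamma-\rho\|_{L^2}^2\le C\sum_ke_k^2 .$$
Choose $\lambda=(\tau/d)^{C_\kappa}$ so that $\lambda(\|\gamma\|^2+1)\le\tau^2$ for all the coefficient vectors just constructed.

Conditionally on earlier samples, each empirical average has polynomially many entries, with second moments polynomial in $d/\tau$. For $\widehat T$ this uses the bound on $\widehat\gamma$ in (8) below. By Chebyshev's inequality, polynomially many samples give any inverse-polynomial accuracy and failure probability. We may therefore assume that:

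- $|\widehat J(g_\gamma)-J(g_\gamma)|\le\frac\lambda2(\|\gamma\|^2+1)$ for all $\gamma$;
- $\|\widehat S-S\|_{\rm op}\le\lambda$;
- $\widehat T$ is within $\tau$ of its conditional mean.

Optimality of $\widehat\gamma$ gives, for every $\gamma$,
$$\|\widehat\rho-\rho\|_{L^2}^2+\tfrac\lambda2\|\widehat\gamma\|^2\le\|g_\gamma-\rho\|_{L^2}^2+2\lambda(\|\gamma\|^2+1). \tag{8}$$

The $H^2$ Gram matrix of $\varphi$ is at most $I$. Hence $\|\sum_iX_i\varphi_i\|_{H^2}^2\le\sum_i\|X_i\|^2$ for any matrices $X_i$. By duality, Lemma 1 and (4) yield
$$\|\mathbb E[\nabla^2r\otimes\varphi]\|\le C\|r\|_{L^2},\qquad\|T[v]\|\le C\|v\|. \tag{9}$$

Put $\mathcal E=\widehat T-T$ and $\eta_k=e_k+\|\mathcal E[a_k]\|+\|\mathcal E[w_k]\|$. Apply (9) to each coordinate of $\widehat\rho-\rho$ and sum the squares. Since $A$ and $A^{-1}$ have bounded operator norms, we obtain
$$\|\widehat\rho-\rho\|_{L^2}^2+\|\mathcal E\|^2+\sum_k\eta_k^2\le C\kappa^2\Delta+C_\kappa d\tau^2. \tag{10}$$

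**Step 4.** The total error $\|\mathcal E\|$ may be of order $\sqrt d$. We show that the search for $w_k$ is affected only by the local error $\eta_k$.

**Lemma 3.** *Suppose that $\eta_k\le\theta^2\le1$. Then:*

*(a) Some $\xi$ has $\|\xi\|\le C/\theta$ and $\|\widehat T\xi-w_kw_k^\top\|\le C\theta$. In particular, $\|M_\theta(w_kw_k^\top)\|\le C\theta$.*

*(b) Every matrix $X$ satisfies $\operatorname{dist}(Xa_k,E_k)\le C\|M_\theta X\|$.*

*Proof.* (a) Define $\Phi:\mathbb R^{N_k\times N_k}\to L^2$ by $\Phi X=\sum_{i,j}X_{ij}\partial_k\partial_i\partial_jF$. Its norm is at most $C$. By (A3) and the Riesz theorem, some $g_0$ with $\|g_0\|_{L^2}\le K$ has $\Phi^*g_0=\mathbf 1_{kk}$, the matrix unit at $(k,k)$.

Project $g_0$ onto the left singular vectors of $\Phi$ with singular value at least $\theta$. The result is $g=\Phi X$ with
$$\|X\|\le K/\theta,\qquad\|\Phi^*g-\mathbf 1_{kk}\|\le K\theta .$$
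In $\Phi X$, replace each third derivative by its approximation from Step 3. This gives $\widetilde g=\gamma^\top\psi=\omega^\top\varphi$, with $\omega=(\widehat S+2\lambda I)^{1/2}\gamma$ and
$$\|\widetilde g-g\|_{L^2}\le Ce_k/\theta,\qquad\|\omega\|^2\le\|\widetilde g\|_{H^2}^2+3\lambda\|\gamma\|^2\le C/\theta^2 .$$
Take $\xi=a_k\otimes\omega$. Then $T\xi=\sum_{i,j}(\Phi^*\widetilde g)_{ij}w_iw_j^\top$ and $\|\mathcal E\xi\|\le\|\mathcal E[a_k]\|\,\|\omega\|$. Therefore
$$\|\widehat T\xi-w_kw_k^\top\|\le C(\theta+\eta_k/\theta)\le C\theta .$$
The last assertion follows from (3).

(b) Let $\xi$ attain the minimum in (3). By (2), $(T\xi)a_k\in E_k$. The distance is thus at most $C\|X-\widehat T\xi\|+\eta_k\|\xi\|\le C\|M_\theta X\|$. ∎

**Lemma 4.** *The search constants can be chosen, depending only on $K$, so that with probability at least $1-\tau$ the new list $\mathcal L'$ satisfies*
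$$\operatorname{dist}(w_k,\mathcal L')\le C\sqrt{\eta_k}+\tau\qquad\text{for all }k\le m.$$

*Proof.* We first treat one branching step. Suppose that $\|u-w_k\|\le\delta\le\delta_0$ and $\eta_k\le\theta^2$, where $\theta=c_2\delta$. For small $\delta_0$ we have $u^\top a_k\ge1/2$. Note that
$$(uz^\top+zu^\top)a_k=(z^\top a_k)u+(u^\top a_k)z .$$
By Lemma 3(b), each unit $z\in Z_u$ lies within $Cc_1$ of $E_k+\mathbb Ru$. Fix $c_1$ so that $Cc_1<1$. Then $\dim Z_u\le K+1$.

For $z=w_k-u/2$, we have
$$uz^\top+zu^\top=w_kw_k^\top-(w_k-u)(w_k-u)^\top .$$
Lemma 3(a) gives $\operatorname{dist}(w_k,u/2+Z_u)\le(C\theta+\delta^2)/c_1$. Fix $c_2$ and $\delta_0$ so that this is at most $\delta/4$. Provided that $\delta\ge\tau$, some child of $u$ is then within $\delta/2$ of $w_k$.

We next find a root. Put $\theta=\theta_0$ and $\bar w=w_k/\|w_k\|$, and suppose that $\eta_k\le\theta^2$. Since $(I-M_\theta^2)^2\preceq\theta^{-4}\widehat T\widehat T^\top$, (9) gives
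$$\bar w^\top(\mathbb E_\Xi Y^2)\bar w\le\theta^{-4}\|\widehat T[\bar w]\|^2\le C\theta^{-4}.$$
Hence $\|(I-P)\bar w\|\le C\theta$.

Write $\Xi=t\bar w\bar w^\top+\Xi'$, where $t$ is standard normal and independent of $\Xi'$. Correspondingly, $PYP=tY_0+Y'$. Lemma 3(a) and the bound on $(I-P)\bar w$ give $\|Y_0-\bar w\bar w^\top\|\le C\theta$.

A symmetric $d\times d$ matrix $Z$ with centered jointly Gaussian entries satisfies $\mathbb E\|Z\|_{\rm op}\le(2\|\mathbb EZ^2\|_{\rm op}\ln2d)^{1/2}$ [23, Theorem 4.1.1]. Here $\mathbb E_\Xi(PYP)^2\preceq P(\mathbb E_\Xi Y^2)P\preceq\theta^{-6}I$. By Jensen's inequality,
$$\mathbb E_\Xi\|Y'\|_{\rm op}\le B:=\theta^{-3}\sqrt{2\ln2d}.$$
The events $\|Y'\|_{\rm op}\le2B$ and $t\ge2B/\theta$ are independent. For fixed $\theta$, they occur together with probability at least $d^{-C}$.

When both occur, $\|PYP/t-\bar w\bar w^\top\|_{\rm op}\le C\theta$, with $C$ independent of $\theta$. The leading eigenvector is then within $C\theta$ of $\pm\bar w$. For small $\theta_0$, one of the resulting roots is within $\delta_0$ of $w_k$. The repetitions achieve this for all eligible $k$ with probability at least $1-\tau$.

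From such a root, the bound $\delta$ halves until $\delta<\tau$ or $c_2\delta<\sqrt{\eta_k}$. If instead $\eta_k>\theta_0^2$, the list element $0$ already satisfies the claim. ∎

**Step 5.** Finally, we iterate. By (10) and Lemma 4, the error of the new list satisfies
$$\Delta'\le C\kappa^2\Delta+C_\kappa d\tau^2,$$
where $C$ does not depend on $\kappa$. Fix $\kappa$ so that $C\kappa^2\le1/2$. This fixes $D$, and all constants now depend only on $K$.

Initially $\Delta\le Cd$, so $\Delta\le Cd\tau^2$ before the last round. With $\zeta=Cd^{1/4}\tau^{1/2}$, the output of that round satisfies
$$\operatorname{dist}(w_k,\mathcal L)\le\zeta,\qquad\eta_k,\ \|\mathcal E\|,\ \|\widehat\rho-\rho\|_{L^2}\le\zeta^2. \tag{11}$$
This proves claims 1 and 3.

For claim 2, note that $T[v]=0$ if $v\perp E$. If $v\in E$ is a unit vector, some $k\le m$ has $|w_k^\top v|\ge c/\sqrt d$. Lemma 3(a), with $\theta$ a small multiple of $d^{-1/2}$, gives
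$$\|\widehat T[v]\|\ge\|(\widehat T\xi)v\|/\|\xi\|\ge c/d .$$
By (11), the map $v\mapsto T[v]$ thus has kernel $E^\perp$, and its other singular values are at least $c/d$. Thresholding the singular values of $v\mapsto\widehat T[v]$ recovers $m$, and recovers $E$ within angle $Cd\zeta^2$.

There are $O(\log(1/\tau))$ rounds, each of cost $(d/\tau)^C$. Their total failure probability can be made smaller than $0.01$. ∎

### 3.5 Proof of Theorem 2

By decreasing $\tau$, we can make $\zeta$ smaller than any fixed power of $\varepsilon/d$.

**Step 1.** We first prune the list. Keep $u\in\mathcal L$ only if $\|u\|\ge c$ and $\|M_\zeta(uu^\top)\|\le C\zeta$. By (11) and Lemma 3(a), the element nearest to each $w_k$ survives.

For a survivor $u$, (3) and (11) give $\operatorname{dist}(uu^\top,\mathcal S)\le C\zeta$. Write $u=\sum_{l\le d}u_lw_l$, so that $u_l=u^\top a_l$. Then
$$|u_ku_l|\le C\zeta\quad\text{unless }k\le m\text{ and }l\in N_k. \tag{12}$$
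Let $u^*$ be obtained by deleting the terms with $|u_l|<\zeta^{1/4}$. Its support is a nonempty clique of $\mathcal G$, and
$$\|u-u^*\|\le C\sqrt d\,\zeta^{1/4}. \tag{13}$$
The vectors $u^*$ are used only in the analysis.

**Step 2.** Next, we fit the log-density. Put $R_0=C\sqrt{\ln(d/\varepsilon)}$ and
$$\Omega=\{x:\ \|x\|\le R_0\sqrt d,\ |u^\top x|\le R_0\text{ for every survivor }u\}.$$
The sub-Gaussian bound on $\max_l|s_l|$ and (13) give $\mathbb P(x\in\Omega)\ge1-\varepsilon/2$. For $R=CR_0$, the set $\Omega$ lies in the box
$$\mathcal B=\{|s_k|\le R\text{ for }k\le m,\quad|s_l|\le R\sqrt d\text{ for }l>m\}.$$

Consider the functions
$$\ell_\gamma(x)=q(x)+\sum_{U,\nu}\gamma_{U,\nu}\,\beta(Ux/\tau-\nu),$$
where $q$ is quadratic, its coefficients are included in $\gamma$, and each row of $U$ is a survivor or zero. On $\mathcal B$, every $Ux$ lies in a cube $[-C_1R,C_1R]^K$. We require the coefficients of $q$ to be at most $Cd$ in absolute value, and
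$$\sum_U\max_{\nu,\nu'}|\gamma_{U,\nu}-\gamma_{U,\nu'}|/\tau\le CdR. \tag{14}$$
The maximum is over adjacent lattice points with $\tau\nu,\tau\nu'\in[-2C_1R,2C_1R]^K$. Let $\widehat\ell$ minimize $\widehat J(\nabla\ell_\gamma)+\lambda\|\gamma\|^2$ under these constraints. This is a convex quadratic program.

To construct a competitor, write $F=\sum_kF_k$, where
$$F_k=F(s_1,\dots,s_k,0,\dots,0)-F(s_1,\dots,s_{k-1},0,\dots,0).$$
Each $F_k$ depends only on $s_{N_k}$, vanishes with its gradient at zero, and has bounded second and third derivatives. Replace $F_k$ by $Q_\tau F_k$ and each $w_l$ by its nearest survivor. The resulting function is feasible. By (6) and (11), its gradient is within $Cd^C\zeta$ of $\rho$ in $L^2$.

The argument for (8) applies to the constrained fit. Hence $G=\widehat\ell-\ell$ satisfies $\|\nabla G\|_{L^2}\le Cd^C\zeta$.

**Step 3.** It remains to show that $G$ is nearly constant on $\mathcal B$. By (4),
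$$p(x-v)^2/p(x)\le e^{L\|v\|^2}p(x-2v).$$
The Cauchy–Schwarz inequality therefore gives, for every function $g$,
$$\mathbb E|g(x+v)|\le e^{L\|v\|^2/2}\|g\|_{L^2}. \tag{15}$$

From now on we use the coordinates $s$. For $h\in(0,1)$, consider all shifts $v$ with at most $K^2$ nonzero entries, each in $h\mathbb Z\cap[-2R,2R]$. There are at most $(d/(\varepsilon h))^C$ of them, and $e^{CR^2}\le(d/\varepsilon)^C$. Integrate $\nabla G$ along each shift, and apply (15) and Markov's inequality. This gives a point $z\in[-R,R]^d$ such that
$$|G(z+v)-G(z)|\le(d/(\varepsilon h))^C\zeta\qquad\text{for all these }v.$$

Let $G^*$ be obtained from $G$ by replacing every survivor $u$ by $u^*$. By (13) and (14), on $\mathcal B$ the function $G^*$ is $(dR)^C$-Lipschitz and $|G-G^*|\le(dR)^C\zeta^{1/4}$. Consequently,
$$|G^*(y)-G^*(z)|\le\sigma:=(d/\varepsilon)^Ch+(d/(\varepsilon h))^C\zeta^{1/4}$$
whenever $y\in[-R,R]^d$ differs from $z$ in at most $K^2$ coordinates. Since $G^*$ is quadratic in each $s_l$ with $l>m$, this extends to such $y\in\mathcal B$ with the bound $(Cd)^{K^2}\sigma$.

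Now $G^*$ is a sum of functions of at most $K^2$ coordinates each. Its mixed differences in more than $K^2$ distinct coordinates therefore vanish. Let $y^V$ agree with $y$ on $V$ and with $z$ elsewhere. For every $y\in\mathcal B$, inclusion–exclusion gives
$$G^*(y)-G^*(z)=\sum_{1\le|V|\le K^2}\ \sum_{V'\subseteq V}(-1)^{|V\setminus V'|}\big(G^*(y^{V'})-G^*(z)\big).$$
Thus the oscillation of $G$ on $\mathcal B$ is at most $Cd^C\sigma$.

Choose $h$, and then $\zeta$, as powers of $\varepsilon/d$ so that this is at most $\varepsilon/4$. The density proportional to $e^{\widehat\ell}\mathbf 1_\Omega$ is then within a factor $e^{\pm\varepsilon/4}$ of $p(\cdot\mid\Omega)$, which is within $\varepsilon/2$ of $p$ in total variation. ∎

### 3.6 Proof of Theorem 3

Take $\zeta$ smaller than a sufficiently high power of $\varepsilon\alpha/d$. We use the pruned list from Step 1 of Section 3.5, whose construction did not need sub-Gaussian tails.

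**Step 1.** We estimate $\mathcal S$. By (A4), the covariance operator of $\nabla^2\ell(x)$ has range $\mathcal S$, and its nonzero eigenvalues are at least $c\alpha^2$.

Estimate each Hessian entry by a difference quotient of $\widehat\rho$ with step $\zeta$, clipped to $[-L,L]$. By (4), (11) and (15), the expected absolute error is at most $C\zeta$. All entries are bounded, so the sample covariance operator is accurate to $Cd^C\zeta$. Thresholding its spectrum gives a projector $\widehat\Pi$ within $\zeta^{3/4}$, in operator norm, of the projector onto $\mathcal S$.

**Step 2.** For a survivor $u$, let $\deg u$ be the number of singular values at most $\zeta^{1/2}$ of the map
$$z\mapsto(I-\widehat\Pi)(uz^\top+zu^\top).$$
If $\|u-w_k\|\le\zeta$, this map has norm at most $C\zeta^{3/4}$ on $E_k$. Hence $\deg u\ge|N_k|$.

Conversely, let $u$ be any survivor, and let $z=\sum_jz_jw_j$ be a unit vector in the corresponding singular subspace. For $l\in\operatorname{supp}u^*$ and $j\notin N_l$, we have $|u_lz_j+u_jz_l|\le C\zeta^{1/2}$. By (12), $|u_j|\le C\zeta^{3/4}$, and so $|z_j|\le C\zeta^{1/4}$. It follows that
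$$\deg u\le\Big|\bigcap_{l\in\operatorname{supp}u^*}N_l\Big|. \tag{16}$$
In particular, the survivor nearest to $w_k$ has degree exactly $|N_k|$.

Group vertices with equal sets $N_k$ into *classes*, each of size at most $K$. Put $\mathcal V_q=\operatorname{span}\{w_k:|N_k|\ge q\}$. If $\deg u=q$, then (16) leaves two possibilities:

- $u^*\in\mathcal V_{q+1}$; or
- $u^*\in I_k$ for some $k$ with $|N_k|=q$, and modulo $\mathcal V_{q+1}$ it is supported on the class of $k$.

**Step 3.** Scan the survivors of positive degree in decreasing order of degree. Select a vector if its distance from the span of those already selected is at least a small constant $c_3$. We claim that, once degree $q$ has been processed, the selected vectors $u^*$ form a basis of $\mathcal V_q$.

We argue by induction along the scan, maintaining that the selected $u^*$ have least singular value at least $cd^{-C}$. Under this bound, (13) shows that distances to the selected span change by at most $Cd^C\zeta^{1/4}$ when stars are added.

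A newly selected $u^*$ of degree $q$ is therefore at distance at least $c_3/2$ from the span of its predecessors, which contains $\mathcal V_{q+1}$. So the second possibility above holds. Its restriction to its class is at distance at least $c\,c_3$ from the span of the earlier restrictions to that class.

Each class thus contributes a block of at most $K$ bounded vectors whose least singular value is bounded below by a constant. The whole family is block triangular with at most $K$ levels. This maintains the bound $cd^{-C}$, with constants that do not change along the scan.

Suppose that a class at level $q$ received fewer vectors than its size. Then some functional supported on that class, with coefficient vector of unit length, annihilates all the $u^*$ selected so far. It has absolute value at least $K^{-1/2}$ on some $w_k$ in the class. For small $c_3$, the survivor nearest to $w_k$ must then have been selected. The functional does not annihilate its starred version, a contradiction. This proves the claim.

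Label the vectors selected for each class by its vertices. Then $\widehat w_k^*\in I_k$, and (13) gives the angle bound and linear independence.

**Step 4.** Join distinct $k$ and $l$ if
$$\|(I-\widehat\Pi)(\widehat w_k\widehat w_l^\top+\widehat w_l\widehat w_k^\top)\|\le\zeta^{1/8}.$$
Suppose that $l\in N_k$. If $N_i\supseteq N_k$ and $N_j\supseteq N_l$, then $l\in N_i$, so $i\in N_l\subseteq N_j$. The starred matrix therefore lies in $\mathcal S$, and the test accepts.

Suppose that $l\notin N_k$. Choose $i$ and $j$ in the classes of $k$ and $l$ at which $\widehat w_k^*$ and $\widehat w_l^*$, respectively, have coefficients of size at least $c$. Then $j\notin N_i$, and $\widehat w_k^*$ has no $j$-th coefficient. The starred matrix has an entry of size at least $c^2$ outside $\mathcal G$, and the test rejects. ∎

## 4 Examples

This section illustrates the scope and the limits of the assumptions.

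### 4.1 Strongly Interacting Signals

On any graph of bounded degree, take $\Lambda=I$, $b=0$, and
$$F(s)=\sum_k\cos2s_k+\sum_{\{k,l\}\in\mathcal G}J_{kl}\cos s_k\cos s_l,\qquad|J_{kl}|\le J_{\max},$$
where $J_{\max}$ is an arbitrary constant. As in topographic ICA, the signals are uncorrelated but their magnitudes interact.

Given the other coordinates, $s_k$ has a symmetric density within a constant factor of the standard normal density. The coordinates are therefore sub-Gaussian martingale differences, which gives both tail conditions.

As a function of $s_k$, the expression $\partial_k\langle X,\nabla^2F\rangle$ equals $8X_{kk}\sin2s_k$ plus a combination of $\sin s_k$ and $\cos s_k$. Orthogonality on $[-\pi,\pi]$ gives (A3). Theorems 1 and 2 thus apply for all signs of the couplings, at any fixed interaction strength, and under any invertible mixing.

### 4.2 Dependence of the Exponent on $K$

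Take $m=1$, and multiply the standard normal density by $1+h$. Here $h\ne0$ is small, smooth, compactly supported, and orthogonal in Gaussian $L^2$ to all polynomials of degree at most $q$. Conditions (A1)–(A3) hold for some $K(q)$.

By [24], a statistical query algorithm that finds the hidden direction needs either $2^{d^{\Omega(1)}}$ queries or tolerance $d^{-\Omega(q)}$. For such algorithms, the exponent in Theorem 1 cannot be independent of $K$.

## 5 Conclusions

We showed that smooth graphical models of bounded degree satisfying (A1)–(A3) can be learned in polynomial time after an unknown linear mixing and multiplication by an unknown Gaussian factor. The method lets the estimated components define the next least-squares basis, which removes the approximation error left open in [3].

The exponent is large, and no claim of practical efficiency is made. The density estimate comes without its normalizing constant. Condition (A2) allows strong interactions but excludes long-range linear correlations among the signals. Whether it can be removed remains open.
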